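# An Arcsine Law for the Sample-Complexity Exponent of Sampling-Controlled Kiefer-Wolfowitz Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in a Kiefer-Wolfowitz iteration can be suppressed by shrinking the stepsize (*stepsize-control*) or by fixing the stepsize and averaging more samples (*sampling-control*). We ask whether the second approach can save a power of the total sample count.

We consider objectives on $\mathbb R^d$ with bounded third derivatives and Hessian eigenvalues in a known interval $[\mu,M]$. Schedules are chosen in advance, use difference parameters in $(0,1]$, and are judged by the worst-case mean error $\epsilon$ of the last iterate. Fix $a<2/M$. With forward differences, stepsize-control with steps at most $a$ needs $\epsilon^{-4+o(1)}$ samples. We prove, with matching upper and lower bounds, that sampling-control with stepsize $a$ needs $\epsilon^{-3-\omega+o(1)}$ samples. Here $\omega=1$ if $a\le1/\mu$, and otherwise $\omega<1$ is an explicit harmonic measure. The infimum of the exponent over $a$ is
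$$3+\frac2\pi\arcsin\min\{M/\mu-1,\,1\}.$$
Thus, in this setting, sampling-control can achieve a better exponent exactly when $M/\mu<2$. A parallel result holds for central differences when derivatives of orders three to five are bounded.

## 1 Introduction

When a simulation supplies noisy values of an objective but no derivatives, the gradient is commonly replaced by a divided difference of two estimates [9]. A wide difference is biased and a narrow one is noisy. Balancing the two effects leads to the classical costs of accuracy $\epsilon$: about $\epsilon^{-4}$ samples with forward differences and $\epsilon^{-3}$ with central differences [4, 11].

Simha [15], building on [5], studied a sampling-controlled form of this method, with a fixed stepsize and a growing number of samples per iteration. That paper gives a sufficient condition for almost sure convergence. It also compares the two kinds of control experimentally at equal total sample counts. The comparison suggests a question: *with both tuned optimally, and with no credit for parallelism, can sampling-control have the better rate?*

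One would expect not, since a step based on $L$ samples resembles $L$ small steps based on one sample each. But a fixed step can *overshoot*. The biases of successive iterations then enter the iterate with alternating signs, and a suitable decreasing sequence of difference parameters makes them cancel. The difficulty is that a single sequence must work for every admissible curvature.

We determine how much cancellation is possible. Suppose the Hessian eigenvalues lie in $[\mu,M]$, and put $\kappa=M/\mu$ and $\omega^*=\frac2\pi\arcsin\min\{\kappa-1,1\}$. Under the smoothness and noise assumptions of Section 2, the best predetermined schedules have the following worst-case exponents of $1/\epsilon$.

| Control | Forward | Central |
|---|---|---|
| Stepsize only, steps at most a constant $a<2/M$ | $4$ | $3$ |
| Sampling only, infimum over fixed $a<2/M$ | $3+\omega^*$ | $(5+\omega^*)/2$ |
| Both, unrestricted | $3$ | $5/2$ |

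The middle row, together with its version for each fixed $a$, is the main result. The outer rows are familiar exponents, which we verify for the same class of problems.

The closest earlier work is that of L'Ecuyer and Yin [11] and of Pasupathy, Glynn, Ghosh and Hashemi [12]. The former allows polynomially growing effort per iteration and obtains the classical rates for independent finite differences. The latter identifies the sampling rates at which a recursion matches the error rate of the estimator that drives it. Our recursion converges faster than its estimator.

Lam, Zhang and Zhang [10] improve the constant, at the classical order, by weighting estimates taken at different widths. The lower bounds of [8] allow an arbitrary bias of a given size, so they do not cover the cancellation used here. The last row of the table is the minimax exponent over all algorithms [2, 13], which is attained by modifying the difference formula [6, 13]. We do not improve that exponent. Our subject is the unmodified iteration, for which neither the separation nor the middle row appears to have been known.

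Section 2 defines the comparison. Section 3 constructs the schedule, and Section 4 proves the upper and lower bounds. Section 5 evaluates the exponent, and Section 6 summarizes.

## 2 The Cost of Noise Removal: An Overview

Fix $d\ge1$, $0<\mu<M$ and $p\in\{1,2\}$. With $\mathbf e_i$ the coordinate vectors, let $D_cf(x)$ have components
$$\frac{f(x+c\mathbf e_i)-f(x)}{c}\quad(p=1),\qquad \frac{f(x+c\mathbf e_i)-f(x-c\mathbf e_i)}{2c}\quad(p=2).$$
The iteration is
$$X^{(n+1)}=X^{(n)}-a_nG^{(n)},\qquad X^{(0)}=0,\tag{1}$$
where $G^{(n)}$ is $D_{c_n}f(X^{(n)})$ with each function value replaced by the mean of $L_n$ fresh samples. A *problem* is an objective and a simulation satisfying the following.

- *A1. Curvature.* The eigenvalues of $\nabla^2f$ lie in $[\mu,M]$ everywhere, and the minimizer satisfies $|x^*|\le1$.
- *A2. Smoothness.* $f\in C^{2p+1}(\mathbb R^d)$, and its partial derivatives of orders $3,\dots,2p+1$ are bounded by $1$ in absolute value.
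- *A3. Noise.* Given all earlier samples, a sample at $x$ has mean $f(x)$ and variance at most $1$. Variance zero is allowed.

A *schedule* is a deterministic list $(a_n,c_n,L_n)_{0\le n<T}$ with $a_n>0$, $0<c_n\le1$ and positive integers $L_n$. Its cost is $N=\sum L_n$, which is the number of simulation runs up to a factor of at most $2d$. It is *$\epsilon$-accurate* if $E|X^{(T)}-x^*|\le\epsilon$ for every problem. A family of schedules has *exponent* $\alpha$ if its cheapest $\epsilon$-accurate member costs $\epsilon^{-\alpha+o(1)}$ as $\epsilon\to0$.

Fix $a\in(0,2/M)$, the range in which the exact gradient iteration is a contraction. We compare two families.

- *Stepsize-controlled schedules:* $L_n=1$ and $a_n\le a$.
- *Sampling-controlled schedules:* $a_n=a$, with $L_n$ arbitrary.

Write
$$I=[1-aM,\,1-a\mu],\qquad r=\max_{q\in I}|q|\in(0,1).$$
Unless stated otherwise, $C$ denotes positive constants depending only on $d,p,\mu,M,a$.

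In a direction of curvature $\lambda$, a fixed step multiplies the error by $q=1-a\lambda\in I$. As Lemma 3 will show, the leading bias after $n$ steps is proportional to
$$P_n(q)=\sum_{k=0}^{n-1}c_k^p\,q^{n-1-k}.\tag{2}$$
The noise of the last step is governed by $P_n(0)=c_{n-1}^p$. We therefore want a polynomial with positive coefficients that is small on $I$ and large at $0$. Higher-order bias will limit its size on the circle $|z|=\sqrt r$.

Harmonic measure describes this trade-off. For a nondegenerate closed interval $K\subset(-1,1)$, let $\omega(z;K)$ be continuous on the closed unit disc, harmonic in the open disc off $K$, equal to $1$ on $K$, and equal to $0$ on the circle. The *two-constants theorem* [14] states that a polynomial $F$ with $|F|\le m_1$ on $K$ and $|F|\le m_2$ on the circle satisfies
$$|F(z)|\le m_1^{\omega(z;K)}m_2^{1-\omega(z;K)},\qquad |z|\le1.\tag{3}$$
Define
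$$\omega_a=\begin{cases}\omega(0;I/\sqrt r),&a>1/\mu,\\ 1,&a\le1/\mu,\end{cases}\qquad \alpha_a=2+\frac{1+\omega_a}{p}.\tag{4}$$
When $a>1/\mu$, the interval $I$ is negative and $0<\omega_a<1$.

## 3 A Sampling-Controlled Algorithm That Cancels Its Bias

Cancelling an oscillatory mode with positive inputs is the idea of input shaping in control [16]. Here we need an optimal version of it. If positivity is ignored, (3) is nearly attained by the Blaschke products familiar from Zolotarev's problem [7]. The next lemma restores positivity at little cost.

Its proof is a saddle-point argument in the spirit of De Angelis [3]; see also Bergweiler and Eremenko [1]. The feature we need is that $s$ does not grow with the number of factors.

**Lemma 1.** *Let $0<\tau_0<\tau_1<1$. There is a positive integer $s$ such that, for all $m$ and all $t_1,\dots,t_m\in[\tau_0,\tau_1]$, every Taylor coefficient $F_j$ of*
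$$F(z)=(1-z)^{-s}\prod_{i=1}^m\beta_{t_i}(z),\qquad \beta_t(z)=\frac{z+t}{1+tz},$$
*is positive.*

*Proof.* Constants here depend only on $\tau_0,\tau_1$. Take $s\ge6$. Clearly $F_0>0$. For $j\ge1$, choose $\rho\in(0,1)$ with $\rho F'(\rho)/F(\rho)=j$, which is possible by continuity. For $z=\rho e^{i\theta}$ with $|\theta|\le\pi$, put
$$\chi(\theta)=\frac{F(z)}{F(\rho)},\qquad V=\rho\Big[m(1-\rho)+\frac{s}{(1-\rho)^2}\Big],\qquad U=(1-\rho)^2V.$$
Direct calculation gives
$$\Big|\frac{\beta_t(z)}{\beta_t(\rho)}\Big|^2=1-\frac{4\rho t(1-t^2)(1-\rho^2)\sin^2(\theta/2)}{(\rho+t)^2|1+tz|^2},$$
$$\Big|\frac{1-\rho}{1-z}\Big|^2=\Big(1+\frac{4\rho\sin^2(\theta/2)}{(1-\rho)^2}\Big)^{-1}.$$
The subtracted term in the first formula lies between constant multiples of $\rho(1-\rho)\theta^2$. Multiplying over the factors and using Bernoulli's inequality, we obtain
$$|\chi(\theta)|^2\ge1-CV\theta^2,\qquad |\chi(\theta)|\le(1+V\theta^2/C)^{-3}.\tag{5}$$

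Let $\psi(\theta)$ be the argument of $\chi(\theta)e^{-ij\theta}$, chosen continuously on $|\theta|\le\pi/2$ with $\psi(0)=0$. It is odd, and $\psi'(0)=0$ by the choice of $\rho$. In the right half-disc,
$$|(z\partial_z)^3\log\beta_t(z)|\le C\rho,\qquad |(z\partial_z)^3\log(1-z)|\le\frac{2\rho}{(1-\rho)^3}.$$
Hence $|\psi'''|\le CV/(1-\rho)$, and so $\cos\psi\ge1-CV|\theta|^3/(1-\rho)$. If $U\ge1$, then $V\ge1$, and this inequality also holds trivially for $|\theta|>\pi/2$ once $C\ge2$. In that case Cauchy's formula and (5) give
$$\frac{2\pi\rho^jF_j}{F(\rho)}=\int_{-\pi}^{\pi}|\chi|\cos\psi\,d\theta\ \ge\ \frac1{\sqrt V}\Big(\frac1C-\frac{C}{\sqrt U}\Big).$$
Thus $F_j>0$ whenever $U$ exceeds a constant.

If $\rho\ge1/2$, then $U\ge s/2$. If $\rho<1/2$, then $U\ge\rho(m+s)/8\ge j/C$. For large $s$, this proves positivity for all $j\ge j_0$, where $j_0$ is independent of $m$ and $s$.

Finally, write $\log(F/F_0)=\sum\ell_nz^n$. We have $\ell_1=s+\sum(t_i^{-1}-t_i)\ge(m+s)/C$, and $|\ell_n|\le C(m+s)$ for $n<j_0$. For $1\le j<j_0$ it follows that
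$$F_j/F_0=\ell_1^j/j!+O\big((m+s)^{j-1}\big),$$
which is positive when $s$ is large. ∎

**Lemma 2.** *Let $K=[-\tau_1,-\tau_0]$ and $\omega=\omega(0;K)$, and let $s$ be as in Lemma 1. For every $\delta\in(0,1)$ there is an increasing sequence $(v_j)_{j\ge0}$ with*
$$v_0\ge\delta^\omega/C,\qquad v_j\le(j+1)^{s+1},\qquad \max_{z\in K}\Big|\sum_jv_jz^j\Big|\le C\delta,$$
*where $C$ depends only on $K$.*

*Proof.* Let $\Phi$ map the unit disc minus $K$ conformally onto an annulus $1<|w|<e^\Lambda$, with $K$ corresponding to the inner circle and $\Phi(0)>0$. Then $\Phi(0)=e^{\Lambda(1-\omega)}$, and $\Phi(\bar z)=\overline{\Phi(z)}$ by uniqueness.

Take $m=\lceil\Lambda^{-1}\log(1/\delta)\rceil$. The boundary values of $\Phi$ on the two sides of $K$ are conjugate and unimodular. Therefore $\Psi=(\Phi^m+\Phi^{-m})/2$ extends continuously, and hence analytically, across $K$. All its zeros lie in $K$, and $|\Psi|\le1$ on $K$.

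Let $B=\prod\beta_{t_i}$ have the same zeros as $\Psi$, with multiplicity. Since $|B|=1$ on the circle, the maximum principle for $\Psi/B$ and its reciprocal gives
$$\sinh m\Lambda\le|\Psi/B|\le\cosh m\Lambda$$
throughout the disc. Consequently,
$$\max_K|B|\le C\delta,\qquad B(0)\ge\frac{\cosh(m\Lambda(1-\omega))}{\cosh m\Lambda}\ge\delta^\omega/C.$$

Define $\sum v_jz^j=B(z)(1-z)^{-s-1}$. By Lemma 1, the $v_j$ are partial sums of positive numbers, and $v_0=B(0)$. The coefficients of $B$ have modulus at most $1$, so $v_j\le\binom{j+s+1}{s+1}\le(j+1)^{s+1}$. The last claim follows from $|1-z|\ge1$ on $K$. ∎

We can now specify the algorithm. Suppose $1/\mu<a<2/M$. Given a number of iterations $J$, apply Lemma 2 with $K=I/\sqrt r$ and $\delta=r^{J/2}$. For $0\le k<J$, set
$$a_k=a,\qquad c_k^p=J^{-s-2}\,r^{k/2}\,v_{J-1-k},\qquad L_k=\big\lceil C_0J^{2s+4}r^{-\alpha_aJ}\big\rceil.\tag{6}$$
The difference parameters decrease, and they satisfy
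$$c_k^p\le r^{k/2}/J,\qquad c_{J-1}^p\ge J^{-s-2}r^{(1+\omega_a)J/2}/C.$$
We may therefore fix the constant $C_0$ so that $L_kc_k^2\ge r^{-2J}$ for all $k$ and $J$.

For $q\in I$,
$$P_J(q)=J^{-s-2}r^{(J-1)/2}\sum_{j<J}v_j(q/\sqrt r)^j.$$
The full series is $O(r^{J/2})$ by Lemma 2. Its tail is $O(J^{s+1}r^{J/2})$, because $|q/\sqrt r|\le\sqrt r$. Hence
$$\max_I|P_J|\le Cr^J.\tag{7}$$

## 4 Convergence Rates

We first analyze (6), then show that no sampling-controlled schedule has a better exponent, and then treat the other forms of control. The theorem is stated at the end of the section.

### The upper bound

Put $e_k=X^{(k)}-x^*$ and $\xi_k=G^{(k)}-D_{c_k}f(X^{(k)})$, and let $\|\cdot\|$ denote the root-mean-square norm. By A3, $\|\xi_k\|\le C/(c_k\sqrt{L_k})$. The exact gradient step contracts by the factor $r$, and $|D_cf-\nabla f|\le Cc^p$. With fixed stepsize, therefore,
$$\|e_{k+1}\|\le r\|e_k\|+Cc_k^p+a\|\xi_k\|.\tag{8}$$
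In particular, $\|e_k\|\le C$ throughout any run that is noiseless or has $L_kc_k^2\ge1$ at every step.

**Lemma 3.** *Consider $J$ consecutive steps of size $a$, numbered from $0$, with $\|e_0\|\le C$. Suppose that $c_k^p\le Ar^{k/2}$ for some $A\ge1$. Suppose also that the run is noiseless or that $L_kc_k^2\ge r^{-2J}$. Then, for $n\le J$,*
$$E\,|e_n+aP_n(Q)b|\le CJA^2r^n,$$
*where $Q=\mathrm{Id}-a\nabla^2f(x^*)$ and $b_i=\partial_i^{p+1}f(x^*)/(p+1)!$.*

*Proof.* Since $r<\sqrt r$, (8) gives $\|e_k\|\le CAr^{k/2}$. By Taylor's theorem and A2,
$$e_{k+1}=Qe_k-ac_k^pb+O\big(|e_k|^2+c_k^{2p}+|\xi_k|\big).$$
The remainder has mean modulus at most $CA^2r^k$. Unroll the recursion, using that $Q$ has operator norm at most $r$. ∎

The matrix $Q$ is symmetric with spectrum in $I$, and $|b|\le C$. Lemma 3 and (7) thus show that schedule (6) has mean error at most $CJr^J$. Its cost is at most $CJ^{2s+5}r^{-\alpha_aJ}$. Accuracy $\epsilon$ is therefore reached in $O(\log(1/\epsilon))$ iterations, at cost $\epsilon^{-\alpha_a}$ times a power of $\log(1/\epsilon)$.

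If $a\le1/\mu$, the same conclusion follows from Lemma 3 with $c_k^p=r^J$ and $L_k=\lceil r^{-(2+2/p)J}\rceil$.

### The lower bound

For all lower bounds it suffices to take $d=1$. Adding $\frac\mu2\sum_{i>1}x_i^2$ to the test objectives below leaves the first coordinate of (1) unchanged.

Take any $\epsilon$-accurate sampling-controlled schedule, with $\epsilon$ small. It has at least one step, since $x^*=1$ is allowed. Define $J$ by $r^J\le\epsilon<r^{J-1}$, and renumber the steps so that the last has index $J-1$. Earlier indices may be negative.

Extend the schedule indefinitely to the left by steps with $c_k=0$, interpreting $D_0f$ as $f'$. These steps have no effect on a noiseless problem with $x^*=0$, and Lemma 3 remains valid for them. Put
$$A=\max\Big\{1,\ \max_{0\le k<J}c_k^pr^{-k/2}\Big\}.$$

The main task is to show that $A$ cannot be large. The Taylor remainders of different steps all come from one function, so they might conceivably cancel as the leading biases do. The next lemma rules this out.

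**Lemma 4.** $A\le\exp(C\log^2J)$. *In particular, $A=\epsilon^{-o(1)}$.*

*Proof.* Suppose $A>1$. Let the maximum occur at $k=l$, and put $h=c_l$. Then $\sqrt\epsilon\le h\le1$, and
$$c_k\le h\,r^{(k-l)/(2p)}\qquad\text{for all }k<J.\tag{9}$$
For negative $k$ this follows from $c_k\le1$.

*Step 1: where a quadratic is sampled.* Run without noise on $f_0(x)=\lambda x^2/2$, and put $q=1-a\lambda$. If $p=2$, the iterates $x_k$ are zero, and we set $U_k(q)=[-c_k,c_k]$. If $p=1$, then
$$x_k=-\frac{1-q}{2}\sum_{j\ge0}q^jc_{k-1-j}.$$
Let $y_k(q)$ be this expression truncated to $j<J$, and set $U_k(q)=[y_k(q),\,y_k(q)+c_k]$.

In both cases, the endpoints of $U_k(q)$ are polynomials in $q$ of degree at most $J$. They lie within $C\epsilon$ of the two points sampled at step $k$. By (9), they have modulus at most $C_1hr^{(k-l)/(2p)}$ for a constant $C_1$. Hence there is a constant integer $k_0\ge0$ such that $U_k(q)\subset(-h/4,h/4)$ whenever $k>l+k_0$.

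*Step 2: a cell free of sampling points.* Choose an endpoint of $I$ of modulus $r$. Let $I'$ consist of the points of $I$ whose distance from it is between $1/J$ and $2/J$. Divide $I'\times[-C_1h,C_1h]$ into a $J^3\times J^3$ grid of congruent closed cells.

A monotone graph meets $O(J^3)$ cells. Each of the $2J$ endpoint graphs of $U_0,\dots,U_{J-1}$ has at most $J$ monotone pieces. These graphs and the lines $x=\pm h/4$ therefore meet $O(J^5)$ cells in total. On the other hand, the set
$$\{(q,x):q\in I',\ x\in U_l(q),\ |x|>h/4\}$$
fills a fraction at least $1/(4C_1)$ of the rectangle. For large $J$, some cell $I''\times W$ meets this set and meets none of the graphs or lines.

By connectedness, $W$ is disjoint from $[-h/4,h/4]$. Also, there is a set $S\subset\{0,\dots,J-1\}$ such that, for every $q\in I''$, the interval $U_k(q)$ contains $W$ if $k\in S$ and is disjoint from $W$ for the other $k$ in this range. We have $l\in S$ and $\max S\le l+k_0$. The length of $W$ is $\gamma=2C_1h/J^3$, and $pc_k\ge\gamma$ for $k\in S$.

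*Step 3: a perturbation inside the cell.* Fix a nonzero smooth function $\phi_0\ge0$, supported in $[-1/6,1/6]$, whose derivatives of orders $0,\dots,2p$ are bounded by $1$. With $x_W$ the midpoint of $W$, define
$$\phi(x)=\gamma^{2p}\phi_0\big((x-x_W)/\gamma\big),\qquad f'(x)=\lambda x+\phi(x).$$
For $q\in I''$, the curvature $\lambda$ is at distance at least $1/(aJ)$ from $\mu$ and $M$, while $|\phi'|\le\gamma\le C/J^3$. Thus $f$ satisfies A1 and A2, and its minimizer is $0$.

Let $\Delta_k$ be the noiseless iterate for $f$ minus that for $f_0$. Then
$$\Delta_{k+1}=q\Delta_k-a\bar\phi_k,$$
where $\bar\phi_k$ is the mean of $\phi$ between the two points sampled at step $k$ of the run on $f$. Hence $|\Delta_k|\le C\gamma^2$.

These sampling points differ from the endpoints of $U_k(q)$ by at most $C(\gamma^2+\epsilon)$. This is less than $\gamma/3$, because $\sqrt\epsilon/(CJ^3)\le\gamma\le C/J^3$. Since $\phi$ is supported in the middle third of $W$, we have exactly
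$$\bar\phi_k=\frac{\gamma^{2p+1}\int\phi_0}{p\,c_k}\quad\text{for }k\in S,$$
and $\bar\phi_k=0$ for the other $k\in\{0,\dots,J-1\}$. Accuracy gives $|\Delta_J|\le2\epsilon$, and also $|q^J\Delta_0|\le C\epsilon$. Therefore
$$\gamma^{2p+1}\Big|\sum_{k\in S}\frac{q^{J-1-k}}{c_k}\Big|\le C\epsilon,\qquad q\in I''.$$

Introduce the polynomial $\Gamma(z)=\sum_{k\in S}(h/c_k)z^{l+k_0-k}$. The sum above equals $h^{-1}q^{J-1-l-k_0}\Gamma(q)$. Since $|q|\ge r-2/J$, we have $|q|^{J-1-l-k_0}\ge r^{J-l}/C$. Using $h^{2p}=A^2r^l$, we obtain
$$A^2\max_{I''}|\Gamma|\le CJ^{15}.\tag{10}$$

*Step 4: $\Gamma$ cannot be very small.* Its coefficients are at most $CJ^3$, so $|\Gamma|\le CJ^4$ on the unit disc. Its coefficient of $z^{k_0}$ is $1$, so $|\Gamma(z_0)|\ge2^{-k_0}$ at some point with $|z_0|=1/2$.

The interval $I''\subset[-r,r]$ has length $J^{-4}$. The continuous function
$$g(z)=J^4\int_{I''}\log\Big|\frac{1-tz}{z-t}\Big|\,dt$$
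is harmonic in the disc off $I''$ and vanishes on the unit circle. It is at most $C\log J$ on $I''$ and at least $1/C$ on $|z|=1/2$. The maximum principle gives $\omega(z_0;I'')\ge1/(C\log J)$.

Inequality (3) now yields $\max_{I''}|\Gamma|\ge\exp(-C\log^2J)$. Combining this with (10) proves the lemma. ∎

Next, for $\lambda\in[\mu,M]$, run without noise on
$$f(x)=\tfrac12\lambda x^2+\eta(x-\sin x),\qquad\eta=\min\{1,\lambda-\mu,M-\lambda\}.\tag{11}$$
This objective satisfies A1 and A2, with $x^*=0$. Its bias coefficient $b$ is $\lambda/2$ for $p=1$ and $\eta/6$ for $p=2$. In either case $b\ge\operatorname{dist}(q,\partial I)/C$. Applying Lemma 3 to the last $J$ steps gives
$$\operatorname{dist}(q,\partial I)\,|P_J(q)|\le CJA^2\epsilon,\qquad q\in I.$$

To remove the distance factor, let $R$ be $P_J$ times the monic quadratic that vanishes at the endpoints of $I$. Markov's polynomial inequality gives $\max_I|R'|\le CJ^2\max_I|R|$. Integrating $R'$ from the nearer endpoint, we find
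$$\max_I|P_J|\le CJ^3A^2\epsilon=\epsilon^{1-o(1)}.$$
The definition of $A$ also gives
$$\max_{|z|=\sqrt r}|P_J(z)|\le JAr^{(J-1)/2}=\epsilon^{1/2-o(1)}.$$

If $a>1/\mu$, apply (3) to $P_J(\sqrt r\,z)$. If $a\le1/\mu$, then $I$ contains some $q\ge0$, and $P_J(0)\le P_J(q)$. In both cases,
$$c_{J-1}^p=P_J(0)\le\epsilon^{(1+\omega_a)/2-o(1)}.$$

Finally, use additive standard Gaussian noise. Conditionally on the past, the last iterate is Gaussian with variance $2a^2/(p^2L_{J-1}c_{J-1}^2)$. A Gaussian variable with standard deviation $\sigma$ has mean modulus at least $\sigma\sqrt{2/\pi}$. Accuracy therefore requires
$$N\ge L_{J-1}\ge\frac1{C\epsilon^2c_{J-1}^2}\ge\epsilon^{-\alpha_a+o(1)}.$$

### Stepsize-control

Consider an $\epsilon$-accurate schedule that either is stepsize-controlled or has all $a_k\le1/M$ and arbitrary $L_k$. In the second case take $a=1/M$.

Put $\Pi_k(\lambda)=\prod_{k\le i<T}(1-a_i\lambda)$. On $\lambda x^2/2$ with standard Gaussian noise, the last iterate is Gaussian. Its variance must be $O(\epsilon^2)$, so
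$$\sum_k\frac{a_k^2\,\Pi_{k+1}(\lambda)^2}{L_kc_k^2}\le C\epsilon^2,\qquad\lambda\in[\mu,M].\tag{12}$$

Let $t\ge0$ be the least index such that $a_k\le1/M$ for $t\le k<T$. We claim that $\Pi_t(\mu)\le C\epsilon$. If $t>0$, then $a_{t-1}>1/M$ and $L_{t-1}=1$, so the claim follows from (12). If $t=0$, the noiseless final errors for $\mu x^2/2$ and $\mu(x-1)^2/2$ differ by $\Pi_0(\mu)$, which again proves it.

For $k\ge t$, let $w_k=a_k\Pi_{k+1}(M)\ge0$. For small $\epsilon$, these weights sum to $(1-\Pi_t(M))/M\ge1/(2M)$.

Now run (11) without noise, with $\lambda=(\mu+M)/2$. Here $c^p/C\le D_cf(0)\le C$ for $0<c\le1$, and
$$x_{k+1}=(1-a_k\lambda_k)x_k-a_kD_{c_k}f(0)\qquad\text{for some }\lambda_k\in[\mu,M].$$
Since $|1-a_k\lambda_k|\le1-a_k\min\{\mu,2/a-M\}$, we have $|x_k|\le C$. From time $t$ onward all multipliers are nonnegative, so unrolling gives
$$\sum_{k\ge t}w_kc_k^p\le C\big(|x_T|+\Pi_t(\mu)|x_t|\big)\le C\epsilon.$$
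For a large constant $C_2$, the indices with $c_k^p\le C_2\epsilon$ thus carry weight at least $1/(4M)$. Cauchy-Schwarz over these indices, together with (12), yields
$$(4M)^{-2}\le C\epsilon^2\cdot\epsilon^{2/p}N.$$
Hence $N\ge\epsilon^{-2-2/p}/C$.

The cap $a_k\le a$ was used only to keep $x_k$ bounded. The lower bound therefore also covers the initial segments of any single sequence with $L_k=1$ and $a_k\to0$, with a constant depending on that sequence.

For a matching schedule, take $L_k=1$, $c_k^p=\epsilon$ and $a_k=\epsilon^{2+2/p}$. Then
$$\|e_{k+1}\|^2\le(1-\mu a_k)\|e_k\|^2+Ca_k\epsilon^2,$$
so $O(\epsilon^{-2-2/p}\log(1/\epsilon))$ steps give error $O(\epsilon)$.

### Both controls together

Take $J$ steps of size $a$, with $c_k^p=r^{k/2}$ and $L_k=\lceil r^{-(2+1/p)J}\rceil$. Lengthening the last step to $a/(1-\sqrt r)$ changes the output to
$$\frac{X^{(J)}-\sqrt r\,X^{(J-1)}}{1-\sqrt r},$$
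which is a Richardson extrapolation. Since $P_J(z)-\sqrt r\,P_{J-1}(z)=z^{J-1}$, Lemma 3 bounds its mean error by $CJr^J$. The exponent is therefore at most $2+1/p$.

The standard two-point argument [2, 13] gives the converse. With $\lambda=(\mu+M)/2$ and $h$ small, compare $\lambda x^2/2$ and $\lambda x^2/2+h^{2p+1}\sin(x/h)$. Their minimizers are at least $h^{2p}/C$ apart. Under standard Gaussian noise, the relative entropy between the two laws of the samples is at most $CNh^{4p+2}$. Taking $h^{2p}$ to be a large constant multiple of $\epsilon$ forces $N\ge\epsilon^{-2-1/p}/C$.

We have proved the following.

**Theorem.** *Assume A1-A3 and fix $0<a<2/M$. Consider predetermined schedules for iteration (1) with $0<c_n\le1$, judged by the worst-case mean error of the last iterate.*

1. *Sampling-control with stepsize $a$ has exponent $\alpha_a=2+(1+\omega_a)/p$, with $\omega_a$ given by (4). The exponent is attained with $O(\log(1/\epsilon))$ iterations.*
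2. *Stepsize-control with $a_n\le a$ has exponent $2+2/p$. So does the family of all schedules with $a_n\le1/M$, whatever their sample sizes.*
3. *The family of all schedules has exponent $2+1/p$.*

The improvement is also available within the convergence condition of [15], without fixing a budget in advance.

**Corollary 1.** *If $1/\mu<a<2/M$, there is one infinite schedule with $a_n=a$, $c_n\to0$, nondecreasing $L_n$ and $L_nc_n^2/\log n\to\infty$ that has the following property. Along a fixed subsequence of iterations, for every problem satisfying A1-A3, the error is almost surely at most $N^{-1/\alpha_a+o(1)}$, where $N$ is the cost so far.*

*Proof.* Run the blocks (6) consecutively for $J=1,2,\dots$. In block $J$ we have $n\le J^2$, $c_n^p\le1/J$ and $L_nc_n^2\ge r^{-2J}$. By (8), Lemma 3 applies to every block with the same constant. Markov's inequality and the Borel-Cantelli lemma show that the error after block $J$ is eventually at most $J^3r^J$. The cost by then is $r^{-(\alpha_a+o(1))J}$. ∎

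## 5 Values of the Exponent

Suppose $1/\mu<a<2/M$, and write $I/\sqrt r=[-\tau_1,-\tau_0]$, so that
$$\tau_0=\frac{a\mu-1}{\sqrt{aM-1}},\qquad\tau_1=\sqrt{aM-1}.$$
The map $u=(1-z)/(1+z)$ takes the disc to the right half-plane and $0$ to $1$. It takes this interval to $[u_0,u_1]$, where $u_i=(1+\tau_i)/(1-\tau_i)$.

The Schwarz-Christoffel integral
$$H(u)=\int_0^u\frac{dt}{\sqrt{(u_0^2-t^2)(u_1^2-t^2)}}$$
maps the first quadrant onto a rectangle. Its real part is zero on the imaginary axis and constant on $[u_0,u_1]$, and it has zero normal derivative on the rest of the positive real axis. By reflection,
$$\omega_a=H(1)/H(u_0).\tag{13}$$

To see how $\omega_a$ varies, rescale so that the interval is $[-1,-(a\mu-1)/(aM-1)]$ and the disc has radius $(aM-1)^{-1/2}$. Both shrink as $a$ increases, so $\omega_a$ decreases by the maximum principle.

If $\kappa<2$ and $a\uparrow2/M$, then $u_1\to\infty$ and $u_0\to1/(\kappa-1)$. Formula (13) then tends to $\frac2\pi\arcsin(\kappa-1)$. If $\kappa\ge2$, every admissible stepsize satisfies $a<1/\mu$, so $\omega_a=1$. This proves the arcsine law.

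**Corollary 2.** *In the setting of the theorem,*
$$\inf_{0<a<2/M}\alpha_a=2+\frac1p\Big(1+\frac2\pi\arcsin\min\{\kappa-1,1\}\Big).$$

Some values of this infimum follow.

| $\kappa$ | $\downarrow1$ | $1.1$ | $1.25$ | $1.5$ | $1.75$ | $\ge2$ |
|---|---|---|---|---|---|---|
| Forward | $3$ | $3.064$ | $3.161$ | $10/3$ | $3.540$ | $4$ |
| Central | $5/2$ | $2.532$ | $2.580$ | $8/3$ | $2.770$ | $3$ |

These values are asymptotic. We have not evaluated the constants in (6) or run simulations, and the logarithmic factors may be substantial at practical budgets. The quadratic experiment in [15] has $af''=0.02$, so overshooting does not explain the advantage observed there.

## 6 Summary

We found the worst-case sample-complexity exponent of the sampling-controlled Kiefer-Wolfowitz iteration under A1-A3, for predetermined schedules and every stable fixed stepsize. It is the average of the classical exponent and the minimax exponent, with weights $\omega_a$ and $1-\omega_a$. It improves on stepsize-control exactly when the step overshoots at every admissible curvature, and its infimum over stepsizes follows an arcsine law in the condition number. We have not determined the exponent for smoother classes of objectives or for schedules that adapt to the observations.
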